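# Rate constants for affinely constrained strongly convex optimization: exact under dual growth, within 29% under metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the matrix products that a deterministic method needs to minimize a $\mu$-strongly convex function subject to $Mx=b$, with $\|M\|\le1$. Gradients and proximal steps of the objective are free, and the dimension is unrestricted. Let the gradient of the Lagrangian be globally metrically subregular with constant $\kappa\ge1/\mu$, and put $\rho=\sqrt{1+\mu\kappa}/\kappa$. The report that we build on bounds the error after $k$ calls from below by about $\exp(-2\rho k)$.

For fixed $\mu$ and $\kappa\to\infty$, we show that the best constant in place of 2 is exactly 1 for quadratic objectives, and lies between $0.474$ and $0.600$ in general. If $\kappa$ is instead measured by dual growth, the constant is exactly the root $0.4745\ldots$ of $g=\exp(-\pi g/2)$. The two measures of $\kappa$ agree on quadratics. The lower bounds use Huber functions, and the upper bound uses a primal-dual method with a sine-shaped memory.

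## 1 Introduction

### 1.1 Context, motivation, objectives, and contributions

We consider the problem
$$\min_x f(x)\quad\text{subject to}\quad Mx=b,$$
where $f$ is $\mu$-strongly convex and the gradient of the Lagrangian is metrically subregular with constant $\kappa$. Theorem 6 of [Report] gives a lower bound of order $\big(\kappa/(\kappa+\sqrt{\mu\kappa+1})\big)^k$, using a quadratic $f$ and a matrix of norm about 2. After rescaling to $\|M\|\le1$, that bound reads
$$\Big(\frac{1-\rho}{1+\rho}\Big)^k\approx \mathrm e^{-2\rho k},\qquad \rho:=\frac{\sqrt{1+\mu\kappa}}{\kappa}.$$
The report leaves open whether other choices of $f$ and $M$ give harder problems. Our research question is:

> *How far can the constant 2 in this exponent be lowered, and are the hardest objectives quadratic?*

We work in the ill-conditioned regime
$$\mu\kappa\ge1,\qquad \rho\to0,\qquad 1+\frac1{\mu\kappa}\to\theta\in[1,2].\tag{1.1}$$
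Fixing $\mu$ and letting $\kappa\to\infty$ gives $\theta=1$. For $\vartheta>0$, let $g(\vartheta)$ be the unique positive root of
$$1+g^{-2}=\vartheta\,(1+\mathrm e^{\pi g}).\tag{1.2}$$

Section 2.1 defines three classes $\mathcal Q\subset\mathcal S\subset\mathcal G$. The class $\mathcal S$ contains the globally subregular problems, and $\mathcal Q$ contains the quadratic ones among them. In $\mathcal G$, the constant $\kappa$ measures dual growth. The exponents $\underline\gamma\le\overline\gamma$ of a class describe its minimax error $\mathrm e^{-\gamma\rho k}$ after $k$ matrix calls, for deterministic methods with free objective calls (Section 1.2).

**Theorem 1 (Main result).** *In the regime (1.1):*

1. *Both $\underline\gamma(\mathcal G)$ and $\overline\gamma(\mathcal G)$ tend to $g(\theta)$.*
2. *$g(\theta)-o(1)\le\underline\gamma(\mathcal S)\le\overline\gamma(\mathcal S)\le g(\theta/2)+o(1)$, and $g(\theta/2)<1.29\,g(\theta)$.*
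3. *Both $\underline\gamma(\mathcal Q)$ and $\overline\gamma(\mathcal Q)$ tend to $\theta^{-1/2}$, which is strictly larger than $g(\theta/2)$.*

The table gives rounded values. A smaller exponent means a harder class.

| | $\mu\kappa\to\infty$ | $\mu\kappa=1$ |
|---|---|---|
| Lower bound of [Report] | 2 | 2 |
| Quadratic objectives, exact | 1 | 0.7071 |
| Metric subregularity | 0.4745 to 0.5992 | 0.3685 to 0.4745 |
| Dual growth, exact | 0.4745 | 0.3685 |

Thus, for fixed $\mu$, the exponent of [Report] can be divided by $3.33$ but not by $4.22$. Quadratic examples cannot divide it by more than 2.

Section 2 compares the classes and reviews the literature. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

### 1.2 Preliminaries

Norms are Euclidean, $\varphi^*$ is the Fenchel conjugate of $\varphi$, and $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[0,1]$. We set $m:=\mu+1/\kappa$, so that $\rho^2=m/\kappa$ and $m/\mu\to\theta$.

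**Definition 1 (Algorithms).** An algorithm is deterministic and knows $\mu$, $\kappa$, $b$ and the dimensions. It has two oracles:

- A *matrix call* at $(x,y)$ returns $(Mx,M^\top y)$.
- An *objective call* at $(x,t)$, with $t\ge0$, returns $f(x)$, $\nabla f(x)$ and $(\nabla f+tI)^{-1}(x)$.

A *$k$-call algorithm* makes at most $k$ matrix calls. Its number of objective calls may have any finite bound that does not depend on the instance.

No span condition is imposed. These oracles contain the oracle of [Report], so our lower bounds also hold in its model.

**Definition 2 (Exponents).** Let $z^*=(x^*,y^*)$ be the saddle point of least norm. For a class $\mathcal C$, let $\mathcal E_k(\mathcal C)$ be the infimum of the $\epsilon$ for which some $k$-call algorithm guarantees $\|\hat x-x^*\|\le\epsilon\|z^*\|$ on all of $\mathcal C$. The numbers $\underline\gamma(\mathcal C)$ and $\overline\gamma(\mathcal C)$ are the lower and upper limits of $-\log\mathcal E_k(\mathcal C)/(\rho k)$ as $k\to\infty$.

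## 2 Problem formulation and related work

### 2.1 Metric subregularity and dual growth

**Problem 1.** Let $f$ be $\mu$-strongly convex on a Euclidean space of any dimension, with a Lipschitz gradient. Let $\|M\|\le1$ and $b\in\operatorname{ran}M$. Minimize $f(x)$ subject to $Mx=b$.

The Lagrangian is $\mathcal L(x,y)=f(x)+\langle y,Mx-b\rangle$. The solution $x^*$ is unique, and so is the multiplier $y^*$ in $\operatorname{ran}M$.

**Definition 3 (Problem classes).** Problem 1 belongs to $\mathcal S=\mathcal S(\mu,\kappa)$ if
$$\|(x,y)-z^*\|\le\kappa\|\nabla\mathcal L(x,y)\|\quad\text{for all }x\text{ and all }y\in\operatorname{ran}M.\tag{2.1}$$
It belongs to $\mathcal Q$ if, in addition, $f$ is quadratic. It belongs to $\mathcal G=\mathcal G(\mu,\kappa)$ if, for all $y\in\operatorname{ran}M$,
$$d(y):=f(x^*)-\min_x\Big\{\mathcal L(x,y)+\frac{\|x-x^*\|^2}{2\kappa}\Big\}\ \ge\ \frac{\|y-y^*\|^2}{2\kappa}.\tag{2.2}$$

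Condition (2.2) is the dual half of the quadratic error bound of the smoothed gap [Fercoq 2023], with all parameters equal to $1/\kappa$. The primal half holds automatically when $\mu\kappa\ge1$.

We use (2.2) in conjugate form. Define the convex function
$$\varphi(\xi)=f(x^*+\xi)-f(x^*)-\langle\nabla f(x^*),\xi\rangle-\tfrac\mu2\|\xi\|^2 .$$
Both $\varphi$ and $\varphi^*$ are nonnegative and vanish at 0. The Fenchel equality gives
$$\varphi^*(\nabla\varphi(\xi))\le\langle\xi,\nabla\varphi(\xi)\rangle.\tag{2.3}$$
Since $\nabla f(x^*)=-M^\top y^*$,
$$d(y^*+e)=\big(\varphi+\tfrac m2\|\cdot\|^2\big)^*(-M^\top e)=\min_p\Big\{\varphi^*(p)+\frac{\|p+M^\top e\|^2}{2m}\Big\}.$$
Therefore (2.2) is the case $\eta=1$ of the condition
$$2\eta\,\varphi^*(p)+\frac1m\|p+M^\top e\|^2\ge\frac1\kappa\|e\|^2\quad\text{for all }p\text{ and all }e\in\operatorname{ran}M.\tag{$G_\eta$}$$

**Lemma 1.** *Let $\mu\kappa\ge1$.*

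1. *$\mathcal S(\mu,\kappa)\subset\mathcal G(\mu,\kappa)\subset\mathcal S(\mu,2\kappa)$.*
2. *A problem belongs to $\mathcal S(\mu,\kappa)$ if it satisfies $(G_{1/2})$, or if it is quadratic and satisfies $(G_1)$.*

*Proof.* Assume (2.1), and let $x$ attain the minimum in (2.2). Then $\nabla_x\mathcal L(x,y)=-(x-x^*)/\kappa$ and $\nabla_y\mathcal L(x,y)=-\nabla d(y)$. Hence (2.1) reduces to $\|y-y^*\|\le\kappa\|\nabla d(y)\|$.

It follows that $d(y)-\|y-y^*\|^2/(2\kappa)$ does not increase along the flow $\dot y=-\nabla d(y)$, which stays in $\operatorname{ran}M$. Because $d\ge0$, the integral of $\|\nabla d\|^2$ along the flow is finite. So $y\to y^*$ along a sequence of times, and the nonincreasing quantity tends to 0. Its initial value is therefore nonnegative, which is (2.2).

For the other claims, multiply $f,M,b$ by $\kappa$. We may then assume $\kappa=1$ and $m\ge2$, since the bound on $\|M\|$ is not needed here. At the point $z^*+(\xi,e)$, put $p=\nabla\varphi(\xi)$. The two parts of $\nabla\mathcal L$ are $R_x=p+\mu\xi+M^\top e$ and $R_y=M\xi$. We have
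$$j\langle\xi,p\rangle+\tfrac1m\|R_x-\mu\xi\|^2\ge\|e\|^2 .$$
By (2.3), this holds with $j=2$ under $(G_1)$ and with $j=1$ under $(G_{1/2})$. It also holds with $j=1$ for a quadratic under $(G_1)$, because then $\varphi^*(p)=\frac12\langle\xi,p\rangle$.

Put $\zeta=R_x+\xi$. Then $\langle\xi,p\rangle=\langle\xi,\zeta-m\xi\rangle-\langle R_y,e\rangle$, so
$$\|e\|^2+j\langle R_y,e\rangle\le\tfrac1m\|\zeta\|^2+(j-2)\langle\xi,\zeta\rangle-(j-1)m\|\xi\|^2 .$$
The right side is largest at $m=2$, where it is at most $\frac j2(\|R_x\|^2-\|\xi\|^2)$ for $j=1,2$. The left side is at least $\frac12\|e\|^2-\frac{j^2}2\|R_y\|^2$. Hence $\|\xi\|^2+\|e\|^2\le j^2(\|R_x\|^2+\|R_y\|^2)$. ∎

In particular, the two ways of measuring $\kappa$ agree on the instance of [Report] when $\mu\kappa\ge1$.

### 2.2 Algorithms in the literature

The equivalence of growth and subregularity up to constants is known. See [Drusvyatskiy and Lewis 2018] for minimization and [Ding, Lu, and Yang 2026] for primal-dual problems. Lemma 1 only tracks the constants, and its gradient flow argument is standard.

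Restarted primal-dual methods attain accelerated linear rates under such conditions [Applegate et al. 2023; Fercoq 2023; Lu and Yang 2023]. For minimization under quadratic growth, the best constant in the comparison of [Aujol et al. 2024] belongs to the heavy ball scheme of [Aujol, Dossal, and Rondepierre 2023]. Applied to our dual function with $\theta=1$, it gives the exponent $(2-\sqrt2)/4\approx0.146$.

Our method alternates products with $M$ and $M^\top$, as in [Chambolle and Pock 2011]. Its analysis follows the multiplier tradition of [Zames and Falb 1968] and [Lessard, Recht, and Packard 2016]. The step that yields the sharp constant is to apply the growth condition to sliding averages of the iterates.

### 2.3 Lower complexity bounds literature

The lower bounds of [Ouyang and Xu 2021], [Salim et al. 2022], [Applegate et al. 2023] and [Lu and Yang 2023] use quadratic or bilinear instances. [Dereziński, Epperly, and Meyer 2026] treat randomized methods for linear systems. By Theorem 1(3), no quadratic instance of Problem 1 can give our bound.

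For *gradient* calls under strong convexity, [Drori and Taylor 2022] found the exact complexity using a nonquadratic function. [Upadhyaya et al. 2026] attain that rate for composite problems. In our setting the objective calls are free, so the difficulty must come from the matrix. We know of no earlier sharp constant for nonquadratic objectives under (2.1) or (2.2).

## 3 Linear upper bound of a primal-dual method with memory

### 3.1 The iterates

Fix $r\in(0,1)$ and a nonnegative sequence $(\chi_j)_{j\in\mathbb Z}$ with finite support in $j\ge0$. Put
$$\bar\chi_j=\tfrac12(\chi_j+\chi_{j-1}),\qquad Z_\pm=\sum_j\bar\chi_jr^{\pm j},$$
and scale $\chi$ so that $Z_+Z_-=1$. Define
$$C_l=\sum_i\chi_i\bar\chi_{i+l},\qquad \Gamma=\sum_{l\ge1}r^lC_l,\qquad c=\frac{2r}{1+r},$$
$$\alpha=\frac{\Gamma}{\kappa(1-r)},\qquad \tau=\frac{1-r}{r}\Big(\frac c\mu-\frac\Gamma m\Big).$$
We have $0<\Gamma\le\sum_{l\in\mathbb Z}r^lC_l=cZ_+Z_-=c$. Hence $\alpha,\tau>0$. Moreover,
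$$\sum_{l\ge1}r^l(\tau+C_l/m)=c/\mu.\tag{3.1}$$

Let $x_0=\operatorname{argmin}f$. For $t\le0$, set $x_t=x_0$, $y_t=0$, $w_t=\mu x_0$ and $v_t=cx_0$. For $t\ge1$, compute
$$v_t=\sum_{l\ge1}r^l\Big(\tau+\frac{C_l}m\Big)w_{t-l},\tag{3.2}$$
$$y_t=ry_{t-1}+\frac1\alpha\Big(Mv_t-cb+\frac1\kappa\sum_{l\ge1}r^lC_l\,y_{t-l}\Big),\tag{3.3}$$
$$x_t=\tfrac12\big(v_t+v_{t+1}/r\big),\qquad w_t=\mu x_t-\nabla f(x_t)-M^\top y_t.\tag{3.4}$$
Equations (3.2) and (3.4) also hold for $t\le0$, and every $y_t$ lies in $\operatorname{ran}M$.

Step (3.4) is implicit. It has the form $x_t=\bar x+\tau'w_t$, where $\bar x$ is known and $\tau'=\frac12(\tau+C_1/m)$. By (3.1), $\tau'<1/\mu$, so
$$x_t=\big(\nabla f+(1/\tau'-\mu)I\big)^{-1}\big(\bar x/\tau'-M^\top y_t\big)$$
is one objective call. Each iteration uses two matrix calls.

### 3.2 Linear convergence

For a sequence of vectors $\omega$, write $(H\omega)_t=\sum_{l\ge1}C_l\omega_{t-l}$. For a horizon $T$ and a vector $u$, write
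$$\Phi(\omega,u)_t=\sum_{j\le T}\bar\chi_{t-j}\,\omega_j+\tfrac12\chi_{t-T-1}\,u,\qquad t\in\mathbb Z.$$
Norms of sequences are $\ell^2$ norms.

**Lemma 2.** *If $\sum_{t\le T}\|\omega_t\|<\infty$, then*
$$\|\Phi(\omega,u)\|^2=\sum_{t\le T}\langle\omega_t,(H\omega)_t+(H\omega)_{t+1}\rangle+\langle u,(H\omega)_{T+1}\rangle+\tfrac14\|\chi\|^2\|u\|^2 .$$

*Proof.* We have $\sum_i\bar\chi_i\bar\chi_{i+l}=\frac12(C_l+C_{l+1})$ and $C_0=C_1$. Expand both sides. In each, $\|\omega_t\|^2$ has coefficient $C_1$, and $\langle\omega_t,\omega_{t-l}\rangle$ has coefficient $C_l+C_{l+1}$ for $l\ge1$. The coefficient of $\langle u,\omega_j\rangle$ is $C_{T+1-j}$, and that of $\|u\|^2$ is $\frac14\|\chi\|^2$. ∎

**Theorem 2.** *Suppose that $\Delta:=\alpha-\dfrac\tau4-\dfrac{\|\chi\|^2}{4m}>0$. Then, for every problem in $\mathcal G$ and every $T\ge1$,*
$$\|y_T-y^*\|^2\le\frac{2r}{\mu(1-r^2)\Delta}\;r^{2T}\|y^*\|^2 .$$

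*Proof.* **Error equations.** Define
$$(\xi_t,e_t,\omega_t,\zeta_t,p_t)=r^{-t}\big(x_t-x^*,\ y_t-y^*,\ w_t-\mu x^*,\ v_t-cx^*,\ \nabla\varphi(x_t-x^*)\big).$$
These sequences decay geometrically as $t\to-\infty$, so all sums below converge. Put $\Omega_t=\sum_{j\le t}\omega_j$. By (3.1)–(3.4) and the definition of $\alpha$, for all $t\in\mathbb Z$,
$$p_t=-\omega_t-M^\top e_t,\qquad 2\xi_t=\zeta_t+\zeta_{t+1},\qquad \zeta_t=\tau\Omega_{t-1}+\tfrac1m(H\omega)_t,\tag{3.5}$$
$$\alpha(e_t-e_{t-1})=\tfrac1\kappa(He)_t+\mathbf 1_{t\ge1}M\zeta_t.\tag{3.6}$$

**Growth on sliding averages.** Let
$$\tilde p=\Phi(p,0),\qquad\tilde e=\Phi(e,-e_T),\qquad\tilde\omega=\Phi(\omega,M^\top e_T).$$
Then $\tilde p_t+M^\top\tilde e_t=-\tilde\omega_t$. The vector $r^t\tilde p_t/Z_+$ is a convex combination of 0 and the vectors $\nabla\varphi(x_j-x^*)$, $j\le T$. The latter have weights $\bar\chi_{t-j}r^{t-j}/Z_+$.

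Apply $(G_1)$ at $(r^t/Z_+)(\tilde p_t,\tilde e_t)$. Jensen's inequality and (2.3) give
$$\tfrac1\kappa\|\tilde e_t\|^2-\tfrac1m\|\tilde\omega_t\|^2\le2Z_+\sum_{j\le T}\bar\chi_{t-j}r^{j-t}\langle\xi_j,p_j\rangle .$$
Sum over $t\in\mathbb Z$, and use $Z_+Z_-=1$ and (3.5):
$$\tfrac1\kappa\|\tilde e\|^2-\tfrac1m\|\tilde\omega\|^2+2\sum_{t\le T}\langle\xi_t,\omega_t\rangle+2\sum_{t\le T}\langle M\xi_t,e_t\rangle\le0.\tag{3.7}$$

**The primal sum.** By (3.5) and Lemma 2,
$$2\sum_{t\le T}\langle\xi_t,\omega_t\rangle=\tau\|\Omega_T\|^2+\frac1m\Big(\|\tilde\omega\|^2-\langle M^\top e_T,(H\omega)_{T+1}\rangle-\tfrac14\|\chi\|^2\|M^\top e_T\|^2\Big).$$

**The dual sum.** Put $I_0=\sum_{t\le0}\langle M\zeta_t,e_t+e_{t-1}\rangle$. By (3.5), (3.6) and Lemma 2,
$$\begin{aligned}2\sum_{t\le T}\langle M\xi_t,e_t\rangle&=\alpha\langle e_{T+1},e_T\rangle-\frac1\kappa\Big(\|\tilde e\|^2+\langle e_T,(He)_{T+1}\rangle-\tfrac14\|\chi\|^2\|e_T\|^2\Big)+I_0\\&\ge\alpha\|e_T\|^2+\langle\zeta_{T+1},M^\top e_T\rangle-\tfrac1\kappa\|\tilde e\|^2+I_0 .\end{aligned}$$
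The second line uses (3.6) at $t=T+1$.

**Conclusion.** Insert both sums into (3.7), and expand $\zeta_{T+1}$ by (3.5). All terms containing $\tilde e$, $\tilde\omega$ or $H$ cancel, leaving
$$-I_0\ge\alpha\|e_T\|^2+\tau\|\Omega_T\|^2+\tau\langle\Omega_T,M^\top e_T\rangle-\frac{\|\chi\|^2}{4m}\|M^\top e_T\|^2\ge\Delta\|e_T\|^2 .$$
The last step completes the square and uses $\|M\|\le1$. Finally, $-I_0=\frac{2r}{1-r^2}\langle M(x_0-x^*),y^*\rangle$, and strong convexity gives $\|x_0-x^*\|\le\|y^*\|/\mu$. ∎

### 3.3 Choice of the memory

**Proposition 1.** *In the regime (1.1), $\underline\gamma(\mathcal G)\ge g(\theta)-o(1)$ and $\underline\gamma(\mathcal Q)\ge\theta^{-1/2}-o(1)$.*

*Proof.* Fix $0<\gamma<g(\theta)$ and take $r=\mathrm e^{-2\gamma\rho}$. Let $\chi_j$ be proportional to $\sin(2\rho j)$ for $0\le2\rho j\le\pi$, and zero otherwise. Put
$$Z=\int_0^\pi\mathrm e^{-\gamma t}\sin t\,dt\int_0^\pi\mathrm e^{\gamma t}\sin t\,dt=\frac{(1+\mathrm e^{-\pi\gamma})(1+\mathrm e^{\pi\gamma})}{(1+\gamma^2)^2}.$$
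Convergence of Riemann sums gives $\|\chi\|^2/(2\rho)\to\pi/(2Z)$ and
$$\Gamma\to\Gamma_0:=\frac1Z\int_0^\pi\!\!\int_0^t\mathrm e^{-\gamma(t-s)}\sin s\,\sin t\,ds\,dt=\frac1Z\Big(\frac{\pi\gamma}{2(1+\gamma^2)}+\frac{1+\mathrm e^{-\pi\gamma}}{(1+\gamma^2)^2}\Big).$$
Consequently,
$$\frac{2m}\rho\Delta=\frac{2\rho\Gamma}{1-r}-\frac{1-r}{2\rho r}\Big(\frac{cm}\mu-\Gamma\Big)-\frac{\|\chi\|^2}{2\rho}$$
tends to
$$\frac{1+\gamma^2}\gamma\Gamma_0-\gamma\theta-\frac\pi{2Z}=\gamma\Big(\frac{1+\gamma^{-2}}{1+\mathrm e^{\pi\gamma}}-\theta\Big).$$
This limit is positive by (1.2), so Theorem 2 applies for small $\rho$. The output $\hat x=(\nabla f)^{-1}(-M^\top y_T)$ costs $2T$ matrix calls in total and satisfies $\|\hat x-x^*\|\le\|y_T-y^*\|/\mu$. Hence $\underline\gamma(\mathcal G)\ge\gamma$.

Now let $f$ be quadratic with Hessian $Q$. Apply (2.1) at the minimizer of $\mathcal L(\cdot,y)$. It shows that the spectrum of $MQ^{-1}M^\top$ on $\operatorname{ran}M$ lies in $[1/\kappa,1/\mu]$. The classical Chebyshev iteration on the dual problem then gives $\|y_T-y^*\|\le2\mathrm e^{-2T\sqrt{\mu/\kappa}}\|y^*\|$, with two matrix calls per step. Use the same output, and note that $\sqrt{\mu/\kappa}=\rho\sqrt{\mu/m}$. ∎

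## 4 Lower bound analysis

We build an instance whose solution decays geometrically along a chain of coordinates. The main task is to certify its constant $\kappa$. Since $\nabla\mathcal L$ is nonlinear, an obstacle inequality takes the place of the eigenvalue computation in [Report].

### 4.1 Problem with a difficult objective, and its explicit solution

Fix $g\in(0,1]$, $\lambda>1$, $N>1$ and $\varepsilon\in(0,1)$, all independent of $\rho$. For small $\rho$, put
$$h=2\lambda\rho,\quad r=\sqrt{1-2gh},\quad \nu=\frac{(1-r)^2}r,\quad \sigma=h\sqrt N,\quad \beta=(4+\sigma^2)^{-1/2}.$$
As $\rho\to0$,
$$\frac\nu{h^2}\to g^2,\qquad\frac{\rho^2}{\beta^2h^2}\to\lambda^{-2},\qquad\frac{-\log r}{2\rho}\to\lambda g.\tag{4.1}$$

For $n\ge1$, define $D\in\mathbb R^{n\times(n+1)}$ by
$$(D^\top y)_i=y_i-y_{i-1}\quad(1\le i\le n,\ y_0=0),\qquad(D^\top y)_{n+1}=\sqrt{1-r}\;y_n .$$
The matrix $DD^\top$ is tridiagonal, with diagonal $(2,\dots,2,2-r)$ and off-diagonal entries $-1$. Hence $\|D\|\le2$. For $a=(r,r^2,\dots,r^n)$, we have $DD^\top a=(1,0,\dots,0)-\nu a$. If $e_i=r^iu_i$ and $u_0=0$, expanding the squares gives
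$$\|D^\top e\|^2=\sum_{i=1}^nr^{2i-1}(u_i-u_{i-1})^2-\nu\|e\|^2.\tag{4.2}$$

The primal variable is $x=(x',s)\in\mathbb R^{n+1}\times\mathbb R^n$, and
$$M=\beta\,[\,D\ \ \sigma I\,],\qquad b=\frac{\beta^2}\mu(1,0,\dots,0),\qquad f(x)=\frac\mu2\|x\|^2+\sum_{i=1}^n\phi_i(s_i).$$
Then $\|M\|\le1$ and $M$ is onto. To define the $\phi_i$, put
$$s^*=\frac{\beta\nu}{\mu\sigma}\,a,\qquad q=\beta\sigma\Big(1-\frac\nu{\sigma^2}\Big)a .$$
For small $\rho$, we have $0<q_i\le\beta\sigma r^i$. We take $\phi_i(0)=0$ and one of two derivatives:
$$\text{Huber instance: }\ \phi_i'(t)=q_i\operatorname{clip}\Big(\frac t{\varepsilon s_i^*}\Big),\qquad\text{quadratic instance: }\ \phi_i'(t)=\frac{q_i\,t}{s_i^*}.$$

In both cases $\phi_i'(0)=0$ and $\phi_i'(s_i^*)=q_i$. Substitution into $\nabla\mathcal L=0$ shows that the saddle point is
$$x^*=\Big(\frac\beta\mu D^\top a,\ s^*\Big),\qquad y^*=-a.\tag{4.3}$$
The condition number of $f$ is at most $1+\sigma^2/(\varepsilon\nu)$, which stays bounded as $\rho\to0$.

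### 4.2 An obstacle inequality

The first lemma is proved by a calibration, in the classical sense of the calculus of variations.

**Lemma 3.** *Let $g=g(\vartheta)$, $A=2\vartheta g^2$ and $B=1+g^2$. Let $h>0$ and $r^2=1-2gh>0$. If $u_0=0$ and $u_1,\dots,u_n\in[0,1]$, then*
$$\sum_{i=1}^nr^{2i}\Big[(1+Bh)\Big(\frac{u_i-u_{i-1}}h\Big)^2+Au_i-B(1-h)u_i^2\Big]\ge0 .$$

*Proof.* On $[0,\pi]$, define
$$U(t)=\frac{1-\mathrm e^{gt}(\cos t-g\sin t)}{1+\mathrm e^{\pi g}},\qquad\text{so that}\qquad U'(t)=\frac{B\,\mathrm e^{gt}\sin t}{1+\mathrm e^{\pi g}} .$$
The function $U$ increases from 0 to 1. By (1.2),
$$U''-2gU'+BU=\frac B{1+\mathrm e^{\pi g}}=\frac A2 .$$
Define the continuous function $P\ge0$ on $[0,1]$ by $P(U(t))=U'(t)$. Put $S(u)=2\int_0^uP$ and $W(u)=Au-Bu^2$. Multiplying the differential equation by $2U'$ and integrating gives
$$P^2=W+2gS .$$

Let $\delta_i=(u_i-u_{i-1})/h$. We claim that
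$$\frac{S(u_i)-S(u_{i-1})}h\le\delta_i^2+W(u_i)+2gS(u_i)+Bh(u_i^2+\delta_i^2).\tag{4.4}$$
If $\delta_i\le0$, the left side is nonpositive and the right side is at least $P(u_i)^2$.

If $\delta_i>0$, the left side equals $2P(\bar u)\delta_i$ for some $\bar u\in[u_{i-1},u_i]$. This is at most $\delta_i^2+W(\bar u)+2gS(\bar u)$. Now $S(\bar u)\le S(u_i)$, and
$$W(\bar u)-W(u_i)\le2Bu_ih\delta_i\le Bh(u_i^2+\delta_i^2).$$
This proves (4.4).

By (4.4), the $i$-th bracket in the lemma is at least $\big(r^2S(u_i)-S(u_{i-1})\big)/h$. The weighted sum of these terms telescopes to $r^{2n+2}S(u_n)/h\ge0$. ∎

The next lemma allows a penalty to replace the constraint $u_i\in[0,1]$.

**Lemma 4.** *Let $A_1>A_2>0$ and $0<B_1<B_2$. There are $\varepsilon_0>0$ and $N>1$ such that, for all $u\in\mathbb R$ and $t\in[0,1]$,*
$$A_1t+N(u-t)^2-B_1u^2\ge A_2\hat u-B_2\hat u^2,\qquad\text{where }\hat u=\operatorname{clip}(u-\varepsilon_0).$$

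*Proof.* Let $V(t)=A_2t-B_2t^2$. It is Lipschitz on $[0,1]$ with constant $\ell=A_2+2B_2$, and it increases up to $t_0=A_2/(2B_2)$. Take $\varepsilon_0=(A_1-A_2)t_0/(2\ell)$.

Young's inequality gives $B_1u^2\le B_2t^2+N_0(u-t)^2$ for some $N_0$. It therefore suffices to prove
$$V(\hat u)-V(t)\le(A_1-A_2)t+\frac{2\ell}{\varepsilon_0}(u-t)^2 .$$
If $|u-t|\ge\varepsilon_0$, this follows from $|\hat u-t|\le2|u-t|$. Otherwise, $t-2\varepsilon_0\le\hat u\le t$. The left side is then nonpositive if $t\le t_0$, and at most $2\ell\varepsilon_0\le(A_1-A_2)t$ if $t>t_0$. ∎

### 4.3 The constant of metric subregularity

**Lemma 5.** *Fix $\lambda>1$ in the regime (1.1). In each case below, $N$ and $\varepsilon$ can be chosen so that the conclusion eventually holds, simultaneously for all $n$.*

1. *With $g=g(\theta)$, the Huber instance belongs to $\mathcal G(\mu,\kappa)$.*
2. *With $g=g(\theta/2)$, the Huber instance belongs to $\mathcal S(\mu,\kappa)$.*
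3. *With $g=\theta^{-1/2}$, the quadratic instance belongs to $\mathcal Q$.*

*Proof.* **Huber instance.** Let $\eta\in\{1,\frac12\}$ and $g=g(\eta\theta)$. By Lemma 1, it suffices to prove $(G_\eta)$. Take $A$ and $B$ from Lemma 3 with $\vartheta=\eta\theta$.

The value $\varphi^*(p)$ is finite only if $p$ vanishes on the block $x'$ and its other components satisfy $-q_i\le p_i\le0$. For such $p$, write $p_i=-\beta\sigma r^it_i$ with $t_i\in[0,1]$.

Each $\phi_i$ is affine on $[\varepsilon s_i^*,\infty)$, so $\varphi$ vanishes at $(0,-(1-\varepsilon)s^*)$. Testing the conjugate at this point gives
$$\varphi^*(p)\ge(1-\varepsilon)\sum_is_i^*|p_i|=(1-\varepsilon)\frac{\beta^2\nu}\mu\sum_ir^{2i}t_i .$$
Write $e_i=r^iu_i$ with $u_0=0$, multiply $(G_\eta)$ by $m/(\beta^2h^2)$, and use (4.2). It remains to prove
$$\sum_{i=1}^nr^{2i}\Big[\frac1r\Big(\frac{u_i-u_{i-1}}h\Big)^2+A_\rho t_i+N(u_i-t_i)^2-B_\rho u_i^2\Big]\ge0,\tag{4.5}$$
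where, by (4.1),
$$A_\rho=2\eta(1-\varepsilon)\frac m\mu\frac\nu{h^2}\to(1-\varepsilon)A,\qquad B_\rho=\frac\nu{h^2}+\frac{\rho^2}{\beta^2h^2}\to g^2+\lambda^{-2}<B .$$

Choose $c_1\in(0,1)$ with $c_1B>g^2+\lambda^{-2}$, and then $\varepsilon<1-c_1$. Next choose constants with
$$A_2:=c_1A<A_1<(1-\varepsilon)A,\qquad g^2+\lambda^{-2}<B_1<B_2<c_1B,$$
and take $N$ and $\varepsilon_0$ from Lemma 4. Eventually,
$$A_\rho\ge A_1,\qquad B_\rho\le B_1,\qquad 1/r\ge c_1(1+Bh),\qquad B_2\le c_1B(1-h).$$
None of these conditions involves $n$.

The sequence $\hat u_i=\operatorname{clip}(u_i-\varepsilon_0)$ satisfies $\hat u_0=0$ and $|\hat u_i-\hat u_{i-1}|\le|u_i-u_{i-1}|$. By Lemma 4, the sum in (4.5) is at least $c_1$ times the sum in Lemma 3 for $\hat u$. It is therefore nonnegative.

**Quadratic instance.** Use the same substitutions, now with $t_i\in\mathbb R$. On its domain,
$$\varphi^*(p)=\sum_i\frac{s_i^*p_i^2}{2q_i}\ge\frac{\beta^2\nu}{2\mu}\sum_ir^{2i}t_i^2 .$$
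After dropping $\|D^\top e\|^2$, condition $(G_1)$ follows from the scalar inequality
$$\frac m\mu\frac\nu{h^2}\,t^2+N(u-t)^2\ge\frac{\rho^2}{\beta^2h^2}\,u^2 .$$
The first coefficient tends to 1 and the last tends to $\lambda^{-2}$. The inequality thus eventually holds if $N/(N+1)>\lambda^{-2}$. Lemma 1 then gives membership in $\mathcal Q$. ∎

### 4.4 Complexity lower bound

We use the resisting oracle technique of [Nemirovsky 1992].

**Theorem 3.** *Let $(\mathcal C,g)$ be one of the pairs $(\mathcal G,g(\theta))$, $(\mathcal S,g(\theta/2))$ and $(\mathcal Q,\theta^{-1/2})$, and let $\gamma>g$. Eventually in the regime (1.1), there is $c_0>0$, independent of $k$, such that*
$$\mathcal E_k(\mathcal C)\ge c_0\,\mathrm e^{-\gamma\rho k}\qquad\text{for all }k\ge1 .$$

*Proof.* Choose $1<\lambda<\gamma/g$, and take the instance of Lemma 5 with $n=\lceil k/2\rceil+1$.

Let $X_j$ be the coordinate subspace of $x'_1,\dots,x'_{j+1},s_1,\dots,s_j$, and let $Y_j$ be that of $y_1,\dots,y_j$. Then
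$$b\in Y_1,\qquad M^\top Y_j\subset X_j,\qquad MX_j\subset Y_{j+1}\quad(j<n).$$
Since $f$ is separable and $\nabla f(0)=0$, the maps $\nabla f$ and $(\nabla f+tI)^{-1}$ preserve every $X_j$.

Let $E$ and $F$ be matrices with orthonormal columns and sufficiently many rows. Consider the embedded instance with data
$$f(E^\top x)+\tfrac\mu2\|x-EE^\top x\|^2,\qquad FME^\top,\qquad Fb .$$
Its saddle point is $(Ex^*,Fy^*)$, and $\varphi$ is replaced by $\varphi\circ E^\top$. The conjugate of this function equals $\varphi^*\circ E^\top$ on $\operatorname{ran}E$ and is infinite elsewhere. So $(G_\eta)$ is preserved, and the embedded instance belongs to $\mathcal C$.

We fix the columns of $E$ and $F$ while the algorithm runs. After $j$ matrix calls, the fixed columns are those of $X_{\lceil j/2\rceil}$ and $Y_{\lfloor j/2\rfloor+1}$. Each new column is chosen orthogonal to the earlier columns and to all queries so far, including the current one.

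The projections $E^\top x$ and $F^\top y$ of any query then lie in the subspaces fixed before that query. By the inclusions above, an objective call needs no new column, and a matrix call needs only those of the next stage. All answers are therefore consistent with the final $E$ and $F$.

At the end, choose the remaining columns orthogonal to the output $\hat x$ as well. The column of $s_n$ is among them, so
$$\|\hat x-Ex^*\|\ge s_n^*=\frac{\beta\nu}{\mu\sigma}\,r^n .$$
By (4.3), $\|z^*\|$ is bounded independently of $n$. Hence $\mathcal E_k(\mathcal C)\ge c_0r^{k/2}$. By (4.1), eventually $r^{1/2}\ge\mathrm e^{-\gamma\rho}$. ∎

*Proof of Theorem 1.* The bounds on the exponents follow from Proposition 1, Theorem 3 and the inclusion $\mathcal S\subset\mathcal G$. Two comparisons remain.

First, evaluate (1.2) at $g=\theta^{-1/2}$ and $\vartheta=\theta/2$. The left side is at most $2\theta$ and the right side exceeds $5\theta$. Thus $g(\theta/2)<\theta^{-1/2}$.

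Second, (1.2) gives
$$-\frac{d\log\vartheta}{d\log g}=\frac2{1+g^2}+\frac{\pi g}{1+\mathrm e^{-\pi g}} .$$
This increases with $g$, because its two terms have slopes at least $-1.3$ and $\pi/2$. Hence $g(\theta/2)/g(\theta)$ increases with $\theta$, and it is at most $g(1)/g(2)<1.29$. ∎

### 4.5 Comparisons and discussion

The lower bound also applies when strong convexity is not assumed.

**Corollary 1.** *Let $\kappa$ be sufficiently large. Consider the smooth convex affinely constrained problems with $\|M\|\le1$ and global subregularity constant at most $\kappa$. On this class, $\mathcal E_k\ge c_0\,\mathrm e^{-0.672\,k/\kappa}$ for all $k\ge1$, with $c_0>0$ independent of $k$.*

*Proof.* The class contains $\mathcal S(1/\kappa,\kappa)$, for which $\theta=2$ and $\rho=\sqrt2/\kappa$. Apply Theorem 3 and $\sqrt2\,g(1)<0.672$. ∎

In the same normalization, the bound of [Report] for $\mu=0$ is about $\mathrm e^{-2k/\kappa}$.

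One factor of 2 in our improvement is elementary: advancing along the chain takes a product with $M$ and then one with $M^\top$. The gain beyond all quadratic instances comes from the saturation of the Huber functions. It produces the linear term $Au_i$ in Lemma 3, which dominates the quadratic term for small errors, while the constraint $u_i\le1$ controls large ones.

The two bounds on $\mathcal G$ come from the same profile. The derivative of the extremal $U$ in Lemma 3 is an exponential times a half-period of the sine, and that half-period is the memory of the algorithm.

## 5 Conclusions

For deterministic methods with free objective calls, in the regime (1.1), we found the exact rate constant under dual growth and for quadratic objectives. Under metric subregularity, nonquadratic objectives are strictly harder than quadratic ones, and the constant is determined within a factor of 1.29.

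Three questions remain open:

- The exact constant for $\mathcal S$ in the interval $[g(\theta),g(\theta/2)]$.
- The sharp constant for $\mu\kappa<1$, where we improved only the lower bound.
- The constants for randomized methods, and for methods that also pay for objective calls.

## Bibliography

[Report] The source report on lower bounds and primal-dual methods for affinely constrained convex optimization under metric subregularity. Theorem 6, Section 4.6 and Chapter 6.

Applegate, D., O. Hinder, H. Lu, and M. Lubin (2023). "Faster first-order primal-dual methods for linear programming using restarts and sharpness". *Mathematical Programming* 201.

Aujol, J.-F., C. Dossal, H. Labarrière, and A. Rondepierre (2024). "Heavy ball momentum for non-strongly convex optimization". arXiv:2403.06930.

Aujol, J.-F., C. Dossal, and A. Rondepierre (2023). "Convergence rates of the heavy-ball method under the Łojasiewicz property". *Mathematical Programming* 198.

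Chambolle, A. and T. Pock (2011). "A first-order primal-dual algorithm for convex problems with applications to imaging". *Journal of Mathematical Imaging and Vision* 40.

Dereziński, M., E. N. Epperly, and R. A. Meyer (2026). "The matrix-vector complexity of $Ax=b$". arXiv:2602.04842.

Ding, L., H. Lu, and J. Yang (2026). "On the local linear convergence of operator splitting methods for conic programming". arXiv:2608.16054.

Drori, Y. and A. Taylor (2022). "On the oracle complexity of smooth strongly convex minimization". *Journal of Complexity* 68.

Drusvyatskiy, D. and A. S. Lewis (2018). "Error bounds, quadratic growth, and linear convergence of proximal methods". *Mathematics of Operations Research* 43.

Fercoq, O. (2023). "Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient". arXiv:2206.03041.

Lessard, L., B. Recht, and A. Packard (2016). "Analysis and design of optimization algorithms via integral quadratic constraints". *SIAM Journal on Optimization* 26.

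Lu, H. and J. Yang (2023). "A practical and optimal first-order method for large-scale convex quadratic programming". arXiv:2311.07710.

Nemirovsky, A. (1992). "Information-based complexity of linear operator equations". *Journal of Complexity* 8.

Ouyang, Y. and Y. Xu (2021). "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems". *Mathematical Programming* 185.

Salim, A., L. Condat, D. Kovalev, and P. Richtárik (2022). "An optimal algorithm for strongly convex minimization under affine constraints". *AISTATS*. arXiv:2102.11079.

Upadhyaya, M., D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor (2026). "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit". arXiv:2605.22929.

Zames, G. and P. L. Falb (1968). "Stability conditions for systems with monotone and slope-restricted nonlinearities". *SIAM Journal on Control* 6.
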